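# On the Integrality Gap of Two-Level Lot-Sizing Problems with Supplier Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine asymptotically how weak the multi-commodity relaxation of uncapacitated two-level lot-sizing with supplier selection (LSS) can be when all costs are nonnegative. We show that its worst-case integrality gap with $P$ plants, over all planning horizons, is $P/4+O(\sqrt{P\ln P})$. More generally, we give an explicit function $\Gamma(P,T)$ such that the worst-case gap with $T$ periods is $(1+o(1))\Gamma(P,T)$ whenever $P$ and $T$ both tend to infinity. This function is asymptotic to $\ln T$ when $\ln T=o(P)$, and it reaches its final value $P/4$ at $T=2^P$. The upper bound rests on a randomized rounding algorithm that is polynomial in both $P$ and $T$. Finally, we show that the covering inequalities of Arslan, Richard and Guan do not change the leading term, and that their strengthened natural formulation has an unbounded gap with two plants and four periods.

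## 1 Introduction and literature review

We consider a customer with known demands in $T$ periods, who is supplied on time by $P$ uncapacitated plants. Production incurs a fixed and a variable cost. Stock can be kept at a plant or at the customer, and holding and shipping costs are linear. Arslan et al. [2015] call the problem of finding a cheapest plan *lot-sizing with supplier selection* (LSS). They prove that it is NP-hard and exhibit a fractional vertex of its multi-commodity formulation. Nevertheless, the linear relaxation of this formulation has zero gap on all of their uncapacitated test instances.

In this paper, we ask how large the gap can be, and how much of it is due to the plants and how much to the horizon. Two effects are present. If each plant has a single useful setup, LSS contains set covering with $P$ sets. In addition, a plant has $T$ possible setups, linked by two levels of inventory, and this alone creates a gap even when $P=1$. We prove that, for nonnegative costs, the second effect contributes only a lower-order term to the worst case as $P$ and $T$ grow. We next review the most closely related work.

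The facility location relaxation of single-level uncapacitated lot-sizing is exact [Krarup and Bilde, 1977]. Zhao and Klabjan [2012] describe the convex hull of an uncapacitated single-level model with several suppliers. Constant gaps are known for joint replenishment and one-warehouse multi-retailer problems under assumptions on the costs [Levi et al., 2006, 2008], but these models have no choice among plants. Hajiaghayi et al. [2026] determine how the gap of metric facility location depends on the number of facilities. The service costs of LSS are not metric.

For nonmetric costs, the greedy analysis of Chvátal [1979] and Hochbaum [1982] bounds the gap of LSS by $1+\ln T$. We know of no better published bound. The closest result in terms of $P$ is due to Balas [1984], who shows that the worst-case gap of unit-cost set covering with $n$ sets is exactly $\lfloor (n+1)^2/4\rfloor/n$. LSS has $PT$ setups, arbitrary fixed costs and service costs, yet its gap turns out to have the leading term of Balas's bound with $n=P$.

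Our rounding uses the filtering idea of Lin and Vitter [1992]. From the quasi-uniform sampling of Varadarajan [2010] and Chan et al. [2012], whose guarantees hold up to unspecified constant factors, it takes the idea of repairing a random solution so that each element is rarely used in a repair. The sharp constant comes from combining a coloring within each plant, the fact that the $P+1$ nodes of a period separate the past from the future, and an entropy inequality. Our lower bounds use standard set covering constructions.

In Section 2, we introduce the relaxation and state the main result. In Section 3, we construct instances with a large gap. In Section 4, we prove the upper bounds. In Section 5, we examine the valid inequalities of Arslan et al. [2015]. Section 6 contains concluding remarks, and two proofs are deferred to Section 7.

## 2 Mathematical formulation

Let $\mathcal P=\{1,\dots,P\}$ and $\mathcal T=\{1,\dots,T\}$. In period $t$, plant $p$ has fixed production cost $f_{p,t}$, and unit production, holding and shipping costs $c_{p,t}$, $h_{p,t}$ and $l_{p,t}$. The customer has demand $d_t$ and unit holding cost $r_t$. We impose the following throughout.

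**Assumption 2.1.** *All demands are positive and all costs are nonnegative.*

The network of LSS has nodes $(p,t)$ and $(C,t)$, which we call the nodes of period $t$. Its arcs are
$$(p,t)\to(p,t+1),\qquad (p,t)\to(C,t),\qquad (C,t)\to(C,t+1),$$
with lengths $h_{p,t}$, $l_{p,t}$ and $r_t$. We write $\operatorname{dist}$ for the directed distance, which is infinite if there is no path. A unit produced at *setup* $(p,i)$ for period $t\ge i$ costs
$$a_{p,i,t}=c_{p,i}+\operatorname{dist}((p,i),(C,t)).$$
The multi-commodity relaxation is
$$z^{LP}=\min\Big\{\sum_{p,i}f_{p,i}y_{p,i}+\sum_{t}\sum_{p,\,i\le t}d_ta_{p,i,t}w_{p,i,t}\ \Big|\ \sum_{p,\,i\le t}w_{p,i,t}=1\ \ \forall t,\quad 0\le w_{p,i,t}\le y_{p,i}\le1\Big\}.\tag{1}$$
This is the relaxation of formulation (22) of Arslan et al. [2015], including its constant term, with $\phi_{p,i,t}=d_tw_{p,i,t}$. Requiring $y$ to be binary gives the optimal value $z^*$ of LSS. We let $G(P,T)$ be the least number such that $z^*\le G(P,T)\,z^{LP}$ for all instances with $P$ plants and $T$ periods.

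For $0\le x\le1$ and $0\le z\le 1/4$, define
$$\chi(x)=x+(1-x)\ln(1-x)=\sum_{n\ge2}\frac{x^n}{n(n-1)},$$
$$\Psi(z)=\chi(2\sqrt z)-2\chi(\sqrt z)=\sum_{n\ge2}\frac{2^n-2}{n(n-1)}\,z^{n/2}=z+z^{3/2}+\cdots,\tag{2}$$
and
$$\Gamma=\Gamma(P,T)=\max\{\mu\in[0,P/4]\mid P\,\Psi(\mu/P)\le\ln T\}.$$

**Observation 2.1.** The function $\Psi$ is convex and increasing, with $\Psi(1/4)=\ln2$. Moreover:

(i) We have $z\le\Psi(z)\le z+4z^{3/2}$. Indeed, $(\Psi(z)-z)/z^{3/2}$ increases to $8\ln 2-2<4$.

(ii) If $0\le\mu\le P/4$, $s\ge0$ and $P\Psi(\mu/P)\le\ln T+s$, then $\mu\le\Gamma+s$. Indeed, $\mu>\Gamma$ implies $P\Psi(\Gamma/P)=\ln T$, and $\Psi(z)-z$ is nondecreasing.

(iii) We have $\frac14\min\{P,\log_2T\}\le\Gamma\le\min\{P/4,\ln T\}$, because $z\le\Psi(z)\le(4\ln2)z$. Also, $\Gamma=P/4$ if and only if $T\ge2^P$.

Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $K$ such that, whenever $\Gamma=\Gamma(P,T)\ge2$,*
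$$\Gamma-K\ln\Gamma\ \le\ G(P,T)\ \le\ \Gamma+K\sqrt{\Gamma\ln\Gamma}.$$
*In particular, $G(P,T)=(1+o(1))\,\Gamma(P,T)$ as $\min\{P,T\}\to\infty$.*

If $T\to\infty$ with $\ln T=o(P)$, the gap is therefore $(1+o(1))\ln T$. At $T=2^P$, the greedy bound is asymptotically too large by a factor $4\ln2$. Longer horizons do not change the leading term.

## 3 Instances with a large gap

We first embed set covering in LSS, as in the hardness proof of Arslan et al. [2015].

**Lemma 3.1.** *Let $1\le k\le n\le P$, and let $A_1,\dots,A_T$ be $k$-subsets of $\{1,\dots,n\}$. If $\tau$ is the least size of a set that meets all of them, then $G(P,T)\ge k\tau/n$.*

*Proof.* Set all demands and fixed costs to 1. Let $h_{p,t}=0$, $r_t=n$, $c_{p,1}=0$, and $c_{p,i}=n$ for $i\ge2$. Let $l_{p,t}=0$ if $p\in A_t$, and $l_{p,t}=n$ otherwise.

Then $a_{p,i,t}=0$ if $i=1$ and $p\in A_t$, and $a_{p,i,t}\ge n$ otherwise. Hence $z^*\ge\min\{n,\tau\}=\tau$. Setting $y_{p,1}=1/k$ for $p\le n$ and $w_{p,1,t}=1/k$ for $p\in A_t$ shows that $z^{LP}\le n/k$. □

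Taking $n=P$ and all subsets of size $k=\lceil P/2\rceil$ gives $\tau=P-k+1$. Therefore
$$G(P,T)\ge P/4+1/2\qquad\text{for }T\ge2^P.\tag{3}$$
For shorter horizons we use random subsets. The following result is proven in 7.1.

**Theorem 3.1.** *If $\Gamma\ge2$, then $G(P,T)\ge\Gamma-O(\ln\Gamma)$.*

These instances use one setup per plant. The next example shows that the timing of setups is a separate source of gap.

**Example 3.1.** Let $P=1$, $T=5$ and $M\ge2$. Omitting the plant index, set
$$d=(M^{-3},M^{-3},M^{-1},M,M^{-1}),\qquad f=(0,1,1,1,0),\qquad c=(M^2,0,1,0,M^2).$$
Let $h_2=r_4=M^2$, and let all other costs be zero. The demands of periods 3, 4 and 5 cost at most $1/M$ from the setups in $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$, respectively, and at least $M$ from any other setup. Thus $z^*\ge2$. The vector $y=(1,\frac12,\frac12,\frac12,0)$ gives $z^{LP}\le\frac32+\frac3M$. Hence $G(1,5)\ge4/3$.

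## 4 Rounding the multi-commodity relaxation

### 4.1 Preliminaries

Fix an optimal solution $(w,y)$ of (1), and let $\bar a_t=\sum_{p,i}a_{p,i,t}w_{p,i,t}$. Given a positive integer $N$, we replace each setup $(p,i)$ by $\lfloor Ny_{p,i}\rfloor$ *tokens* of plant $p$ and period $i$. For such a token $e$ and a node $u$, let $D(e,u)=c_{p,i}+\operatorname{dist}((p,i),u)$. The *ball* of radius $R$ at $u$ is the set of tokens
$$B(u,R)=\{e\mid D(e,u)\le R\}.$$

Given $q>1$, let $R_t=q\bar a_t$ and $B_t=B((C,t),R_t)$. By Markov's inequality, the setups with $a_{p,i,t}>R_t$ supply at most a fraction $1/q$ of demand $t$. This also holds if $\bar a_t=0$. Since $w\le y$ and there are $PT$ setups,
$$|B_t|\ge(1-1/q)N-PT.\tag{4}$$

**Observation 4.1.** Let $X$ be a random set of tokens that contains each token with probability at most $\omega/N$, and that always meets $B((C,t),\omega\bar a_t)$ for every $t$. Open the setups that have a token in $X$. Then $(p,i)$ is opened with probability at most $\omega y_{p,i}$, and demand $t$ can be met at unit cost at most $\omega\bar a_t$. The expected cost of the resulting plan is at most $\omega z^{LP}$.

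Our basic tool concerns a finite set with two linear orders, called *arrival* and *preference*. A *prefix* is an initial segment of the arrival order. A *top set* of a subset $E'$ consists of the $j$ most preferred elements of $E'$, for some $j\ge0$.

**Lemma 4.1.** *For each positive integer $k$, there is a random subset that contains each element with probability $1/k$, and that meets each top set $S$ of each prefix with probability $\min\{1,|S|/k\}$.*

*Proof.* We color the elements with $k$ colors in order of arrival, so that the $k$ most preferred elements of the current prefix (all of them, if there are fewer) have distinct colors. If a new element enters this top set, the other members number at most $k-1$ and belonged to the previous top set. We give the new element a color that they do not use. Otherwise, we color it arbitrarily. A uniformly random color class has the required properties. □

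We call this random subset a *$k$-sample*. Tokens arrive in order of period. Within plant $p$, we prefer tokens with a smaller value of $\gamma_{p,i}=c_{p,i}+\sum_{s=i}^Th_{p,s}$. Ties in both orders are broken once and for all.

**Observation 4.2.** A token $e$ of plant $p$ and period $i\le j$ has $D(e,(p,j))=\gamma_{p,i}-\sum_{s=j}^Th_{p,s}$. Hence, if $E'$ consists of tokens of plant $p$ with periods at most $j$, then $E'\cap B((p,j),R)$ is a top set of $E'$.

### 4.2 A bound that does not depend on the horizon

Balls at customer nodes need not be unions of top sets, because a less preferred token may have been shipped earlier and more cheaply. We handle such tokens with one additional sample.

**Lemma 4.2.** *Let $W$ be a set of tokens, and let $k,k'$ be positive integers. There is a random set $X\subseteq W$ that contains each token with probability at most $1/k+1/k'$, and that always meets every set $W\cap B((C,t),R)$ of size at least $Pk+k'$.*

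*Proof.* We discard the tokens outside $W$ and take a $k$-sample of the tokens of each plant. Call a token of plant $p$ *active in period $j$* if it is among the $k$ most preferred tokens of plant $p$ with period at most $j$.

The rank of a token can only worsen over time. Hence a token $e$ of plant $p$ and period $i$ is either never active, or is active exactly in an interval $\{i,\dots,j_e\}$. In the second case, define
$$\gamma'_e=\min_{i\le j\le j_e}\Big\{D(e,(p,j))+l_{p,j}+\sum_{s=j}^Tr_s\Big\}.$$
For $t>j_e$, the number $\gamma'_e-\sum_{s=t}^Tr_s$ is the least unit cost of supplying $(C,t)$ from $e$ through a shipment made while $e$ is active.

We now pool the tokens of all plants that are ever active. We let them arrive in order of $j_e$, prefer those with smaller $\gamma'_e$, and take a $k'$-sample. Let $X$ be the union of the $P+1$ samples.

Suppose that $X$ misses $B=W\cap B((C,t),R)$. The set
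$$S=\Big\{e\ \Big|\ j_e<t,\ \ \gamma'_e-\sum_{s=t}^Tr_s\le R\Big\}$$
is contained in $B$ and is a top set of a prefix of the pool. Since it is missed, $|S|<k'$.

Let $e\in B$ be a token of plant $p$, and let $j\le t$ be the shipping period on a shortest path from its setup to $(C,t)$. If $e$ were not active in period $j$, plant $p$ would have $k$ active tokens in that period, all preferred to $e$. By Observation 4.2 they would all lie in $B$. One of them belongs to $X$, a contradiction.

Thus $e$ is active in period $j$. Either it is still active in period $t$, or it lies in $S$. At most $Pk$ tokens are active in period $t$, so $|B|<Pk+k'$. □

**Theorem 4.1.** *For all $P$ and $T$, $G(P,T)\le(\sqrt P+1)^2+1$.*

*Proof.* Let $q=(\sqrt P+1)^2+1$, let $N$ be large, and let $n$ be the right-hand side of (4). Apply Lemma 4.2 to all tokens, with $k=\lfloor n/(P+\sqrt P)\rfloor$ and $k'=\lfloor n/(\sqrt P+1)\rfloor$. Since $Pk+k'\le n$, every $B_t$ is met. As $N\to\infty$,
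$$N/k+N/k'\to(q-1)/(1-1/q)=q.$$
Observation 4.1 gives the result. □

### 4.3 The asymptotically sharp bound

We first explain the constant $1/4$. A $k$-sample misses a top set of size $\beta k\le k$ with probability $1-\beta$. The expected number of tokens in a missed top set is then $\beta(1-\beta)k\le k/4$ per plant. For $k$ slightly below $4N/P$, the missed top sets of all plants should thus be too small to fill a ball of about $N$ tokens.

The next lemma gives the corresponding tail bound, and sharpens it when only $T$ sets of plants matter. It is proven in 7.2.

**Lemma 4.3.** *Let $Z_1,\dots,Z_P$ be independent Bernoulli variables with means $\beta_1,\dots,\beta_P$, and let $\lambda\ge0$. Let $\mathcal A$ be a family of at most $T$ subsets of $\mathcal P$, each satisfying*
$$\sum_{p\in A}\beta_p\ge\big(\sqrt{\Gamma(P,T)}+\sqrt{2\lambda}\big)^2.$$
*Then the probability that some $A\in\mathcal A$ has $Z_p=0$ for all $p\in A$ is at most $e^{-\lambda}$.*

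Over a long horizon, some demands may still be missed. We repair each of them using only the *latest* tokens of its ball. We will see that the probability that a token is needed for a repair can then be bounded using the $P+1$ nodes of its own period, however many demands it can serve.

Let $\lambda=\lceil\ln(2(P+1)(P^2+2))\rceil$, and let $m\ge(\sqrt\Gamma+\sqrt{2\lambda})^2$ be an integer. Set
$$q=4+\Big\lceil2\sqrt{\tfrac{m+1}{\lambda+1}}\,\Big\rceil,\qquad \rho=\Big\lceil\frac{(m+1)q}{q-4}\Big\rceil,\qquad N=q\rho\lambda P(P+1)T,\qquad k=\frac N\rho.$$
Then $P$ divides $k$, and (4) gives $|B_t|\ge(1-2/q)N$. Let $W_t$ consist of the last $N/q$ tokens of $B_t$ in arrival order.

**Algorithm 1** (Rounding of a solution of (1)). All random choices are independent.

1. Take a $k$-sample of the tokens of each plant. Let $X_1$ be the union of these samples.
2. Form $X_2$ by including each token with probability $q\lambda/N$.
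3. Call period $t$ *unserved* if $X_1\cup X_2$ misses $B((C,t),2R_t)$. Let $W$ be the union of the sets $W_t$ over the unserved periods.
4. Apply Lemma 4.2 to $W$, with both parameters equal to $N/(q(P+1))$, to obtain $X_3$.
5. Open the setups that have a token in $X=X_1\cup X_2\cup X_3$. Meet each demand from its cheapest open setup.

**Lemma 4.4.** *Each token $e$ belongs to $W$ with probability at most $(P^2+2)\exp(-\lambda)$.*

*Proof.* Let $i$ be the period of $e$, and let $E'$ be the prefix of all tokens that ends with $e$. The set $\mathcal T_e=\{t\mid e\in W_t\}$ is not random. We must bound the probability that one of its periods is unserved.

Let $t\in\mathcal T_e$. Then $t\ge i$. The tokens of $B_t$ that arrive after $e$ lie in $W_t$, so
$$|B_t\cap E'|\ge(1-3/q)N.\tag{5}$$
Let $U_t$ be the set of nodes $u$ of period $i$ with $\operatorname{dist}(u,(C,t))\le R_t$. Every path from the setup of a token of $E'$ to $(C,t)$ visits a node of period $i$. As costs are nonnegative,
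$$B_t\cap E'\ \subseteq\ \bigcup_{u\in U_t}B(u,R_t)\ \subseteq\ B((C,t),2R_t).\tag{6}$$
In particular, if $t$ is unserved, then $X_1\cup X_2$ misses $B(u,R_t)$ for every $u\in U_t$. We divide $\mathcal T_e$ into two classes.

The first class consists of the periods $t$ with $(C,i)\in U_t$ and $|B((C,i),R_t)|\ge N/q$. These balls have a common center and are therefore nested. If any period of this class is unserved, then $X_2$ misses the smallest of them. This has probability at most $(1-q\lambda/N)^{N/q}\le\exp(-\lambda)$.

The second class consists of the other periods of $\mathcal T_e$. Define
$$A_t=\{p\mid(p,i)\in U_t\},\qquad n_p(R)=|E'\cap B((p,i),R)|.$$
By (5) and (6), each period of this class satisfies
$$\sum_{p\in A_t}n_p(R_t)\ge(1-4/q)N.\tag{7}$$
Let $E'_p$ be the set of tokens of plant $p$ in $E'$. It is a prefix of the tokens of that plant, and $E'\cap B((p,i),R)$ is a top set of $E'_p$ by Observation 4.2. If $n_p(R_t)\ge k$ for some $p\in A_t$, then $t$ is always served. We remove such periods from the class.

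Let $\beta_p(R)$ be the largest multiple of $1/P$ that is at most $\min\{1,n_p(R)/k\}$. By (7), each remaining period satisfies
$$\sum_{p\in A_t}\beta_p(R_t)\ge(1-4/q)\rho-1\ge m.\tag{8}$$
Each coordinate of the vector $\beta(R)$ is nondecreasing in $R$ and changes at most $P$ times. Hence $\beta(R)$ takes at most $P^2+1$ values.

Fix one such value $\beta$. Let $Z_p$ indicate that $X_1$ meets the top set of $E'_p$ of size $\beta_pk$. By Lemma 4.1, $Z_p$ has mean $\beta_p$, and these variables are independent. If a remaining period $t$ with $\beta(R_t)=\beta$ is unserved, then $Z_p=0$ for all $p\in A_t$. By (8) and Lemma 4.3, such a period exists with probability at most $\exp(-\lambda)$.

Summing over the values of $\beta$ and adding the first class proves the lemma. □

**Theorem 4.2.** *Algorithm 1 returns a feasible plan of expected cost at most*
$$\Big(m+4\sqrt{(m+1)(\lambda+1)}+5\lambda+7\Big)z^{LP}.$$
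*For rational data, its running time is polynomial in $m$ and the size of the instance.*

*Proof.* If $t$ is unserved, then $|W\cap B_t|\ge N/q$, so $X_3$ meets $B_t$ by Lemma 4.2. Hence $X$ always meets $B((C,t),2q\bar a_t)$ for every $t$.

Given $W$, each of its tokens lies in $X_3$ with probability at most $2q(P+1)/N$. By Lemma 4.4 and the choice of $\lambda$, every token $e$ satisfies
$$N\Pr[e\in X]\le\rho+q\lambda+2q(P+1)(P^2+2)\exp(-\lambda)\le\rho+q(\lambda+1).$$
Since $2q\le q(\lambda+1)$, Observation 4.1 applies with $\omega=\rho+q(\lambda+1)$. The stated bound follows from
$$\rho\le m+2+2\sqrt{(m+1)(\lambda+1)},\qquad q(\lambda+1)\le5(\lambda+1)+2\sqrt{(m+1)(\lambda+1)}.$$
There are at most $NPT$ tokens, which is polynomial in $m$, $P$ and $T$. Each sample requires only sorting and greedy coloring. □

Taking $m=\lceil(\sqrt P/2+\sqrt{2\lambda})^2\rceil$ and using (3), we obtain the following result.

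**Corollary 4.1.** *Let $P\ge2$. For every horizon, a randomized polynomial-time algorithm finds a plan of expected cost at most $(P/4+O(\sqrt{P\ln P}))\,z^{LP}$. Moreover,*
$$P/4+1/2\ \le\ \sup_TG(P,T)\ \le\ P/4+O(\sqrt{P\ln P}).$$

*Proof of Theorem 2.1.* The lower bound is Theorem 3.1. For the upper bound, there are two cases.

Assume first that $P\le\Gamma^3$. Then $\lambda=O(\ln\Gamma)$. Theorem 4.2 with the least admissible $m$ gives $G(P,T)\le\Gamma+O(\sqrt{\Gamma\ln\Gamma})$.

Assume next that $P>\Gamma^3$. Then $\Gamma<P/4$, so Observation 2.1(i) gives
$$\ln T=P\Psi(\Gamma/P)\le\Gamma+4\Gamma^{3/2}/\sqrt P\le\Gamma+4.$$
We now use the classical bound. Chvátal [1979] shows that a weighted set covering instance with $T$ elements has a cover of cost at most $1+\ln T$ times that of any fractional cover. For each setup $(p,i)$ and each $\theta\in(0,y_{p,i}]$, take the set $\{t\ge i\mid w_{p,i,t}\ge\theta\}$. Let its cost be $f_{p,i}$ plus the sum of $d_ta_{p,i,t}$ over its elements. Weighting these sets by Lebesgue measure in $\theta$ gives a fractional cover of cost $z^{LP}$. Any cover yields a plan of no greater cost. Hence $G(P,T)\le1+\ln T\le\Gamma+5$.

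The last statement of the theorem follows from Observation 2.1(iii). □

**Remark 1.** Doubling the radius in Step 3 matters. A random set that contains each token with probability at most $\omega/N$, and meets *every* customer ball of $N$ tokens, can require $\omega\ge P/2-o(1)$ as $N\to\infty$.

To see this, give each plant one token in each period $j\le N$, with $c_{p,j}=j$, and let $h_{p,t}=0$ and $r_t=N+1$. For each nonnegative integer vector $(j_1,\dots,j_P)$ with sum $N$, add a later period $t$ with $l_{p,t}=N-j_p$. Then $B((C,t),N)$ consists of the first $j_p$ tokens of each plant $p$. Let $J_p$ be the length of the initial run of missed tokens of plant $p$. Meeting all these balls forces $\omega\ge1$ and $\sum_pJ_p<N$, whereas
$$\mathbb E J_p\ge\sum_{j=1}^N(1-j\omega/N)^+\ge N/(2\omega)-1.$$
This is a variant of the known ratio $P/2$ for covers of $P$-partite hypergraphs; see Aharoni et al. [1996]. Inclusion (6) avoids the obstacle because it uses the same radius at all plants.

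## 5 Effect of the known valid inequalities

### 5.1 Covering inequalities

Let $\mathcal I\subseteq\mathcal T\setminus\{1\}$. For $t\in\mathcal I$, let $V_t$ be a set of setups with periods at most $t$, at least one of which has period 2 or later. Let $V=\bigcup_tV_t$ and $\mathcal I_p=\{t\in\mathcal I\mid(p,1)\in V_t\}$. Arslan et al. [2015] strengthen (1) with the *covering inequalities*
$$\sum_{t\in\mathcal I}\sum_{(p,i)\in V_t}w_{p,i,t}\le\sum_{(p,i)\in V,\ i\ge2}y_{p,i}+\sum_p|\mathcal I_p|\,y_{p,1}.\tag{9}$$
Condition (ii) of their validity theorem (Theorem 3.2) says that, for each $p$, no setup of period 2 or later lies in two of the sets $V_t$ with $t\in\mathcal I\setminus\mathcal I_p$.

**Proposition 5.1.** *Let $T\ge2$. After adding to (1) all valid inequalities (9) that satisfy this condition, the worst-case gap is at least $G(P,T-1)$.*

*Proof.* Take an instance with $T-1$ periods and prepend a period with unit demand. Give it zero fixed, production and shipping costs, and holding costs so large that $z^*$ is unchanged. An optimal solution of (1) extends at no cost to one with $y_{p,1}=1$ for all $p$.

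In (9), each period of $\bigcup_p\mathcal I_p$ contributes at most 1 to the left-hand side, and these contributions are bounded by the last sum. The sets $V_t$ of the other periods are disjoint and contain no setup of period 1. Since $w\le y$, their contribution is bounded by the first sum on the right. Thus (9) holds. □

Observation 2.1(ii) gives $\Gamma(P,T)\le\Gamma(P,T-1)+\ln2$. These inequalities therefore leave the leading term of Theorem 2.1 unchanged.

### 5.2 Inequalities for the natural formulation

Write $d_{ij}=d_i+\dots+d_j$. The natural relaxation uses production variables $x$, shipment variables $v$ and setup variables $y$. It consists of flow balance, nonnegativity, $x_{p,t}\le d_{tT}y_{p,t}$, $y\le1$ and $\sum_py_{p,1}\ge1$. Arslan et al. [2015] add the *production upper bound inequalities*
$$\sum_{i=t}^kx_{p,i}\le\sum_{i=t}^jv_{p,i}+d_{(j+1)T}\sum_{i=t}^ky_{p,i}\qquad(t\le k\le j<T),\tag{10}$$
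and the valid members of the family of *$(l,S,V)$ inequalities*
$$\sum_p\Big[\sum_{i\in S^p}x_{p,i}+\sum_{i\in\bar S^p}d_{il}y_{p,i}+\sum_{i\in V^p}v_{p,i}+\sum_{i\in\bar V^p}\big(v_{p,i}+d_{(\sigma_p(i)+1)l}\,y_{p,i}\big)\Big]\ge d_{1l}.\tag{11}$$
Here $S^p,\bar S^p,V^p,\bar V^p$ partition $\{1,\dots,l\}$, and $\sigma_p(i)$ is the largest $j$ with $\{i,\dots,j\}\subseteq V^p\cup\bar V^p$. In their uncapacitated experiments, inequalities (11) together with solver cuts come close to the bound (1). The worst case is different.

**Proposition 5.2.** *For $P=2$ and $T=4$, the natural relaxation with all inequalities (10) and all valid inequalities (11) has an unbounded integrality gap.*

*Proof.* Let $0<\eta<1$ and $d=(1,1,\eta,1)$. Set $f_{1,1}=1$. Set $c_{1,2},c_{1,3},c_{1,4}$, $l_{2,3}$ and all $r_t$ to $1/\eta$, and all other costs to zero. Without setup $(1,1)$, each unit of demand 3 costs at least $1/\eta$. Hence $z^*\ge1$.

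Consider the following plan, in which all setup variables equal 1. Plant 2 produces and ships $d_t$ in periods $t=1,2,4$. Plant 1 produces $\eta$ in period 1 and ships it in period 3. Lowering $y_{1,1}$ to $\eta$ gives a point of cost $\eta$. It satisfies the natural relaxation and (10), because plant 1 produces only $\eta$ and $d_4=1$.

Now consider a valid inequality (11). Each term of plant 2 is at least $v_{2,i}$, so plant 2 contributes at least $d_{1l}-\eta$. There are three cases for the coefficient of $y_{1,1}$.

- If it is zero, the inequality holds because it holds for the plan.
- If it is at least 1, plant 1 contributes at least $\eta$, as needed.
- Otherwise, $l=3$, $1\in\bar V^1$ and $\sigma_1(1)=2$, so $x_{1,1}$ and $x_{1,2}$ do not appear. Moving the production of plant 1 to period 2 and setting $y_{1,1}=0$ gives a feasible plan and does not increase the left-hand side. The inequality again holds by validity.

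The gap is therefore at least $1/\eta$. □

## 6 Conclusion

For nonnegative costs, we have found the leading term of the worst-case gap of the multi-commodity relaxation of LSS, uniformly as the numbers of plants and periods grow. It is attained by instances with one useful setup per plant, and it equals $P/4$ for all $T\ge2^P$. The result is asymptotic and does not give the exact gap for small $P$. We leave that question open, together with the order of $\sup_TG(P,T)-P/4$, which lies between $1/2$ and $O(\sqrt{P\ln P})$.

## References

Aharoni, R., R. Holzman, M. Krivelevich. 1996. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica* **16**(2) 149–174.

Arslan, A. N., J.-P. P. Richard, Y. Guan. 2015. On the polyhedral structure of two-level lot-sizing problems with supplier selection. Preprint, *Optimization Online*.

Balas, E. 1984. A sharp bound on the ratio between optimal integer and fractional covers. *Mathematics of Operations Research* **9**(1) 1–5.

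Chan, T. M., E. Grant, J. Könemann, M. Sharpe. 2012. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proceedings of SODA* 1576–1585.

Chvátal, V. 1979. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* **4**(3) 233–235.

Cover, T. M., J. A. Thomas. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

Hajiaghayi, M., M. Mahdian, V. Mirrokni. 2026. Metric facility location at the approximation threshold. arXiv:2611.35229.

Hochbaum, D. S. 1982. Heuristics for the fixed cost median problem. *Mathematical Programming* **22** 148–162.

Krarup, J., O. Bilde. 1977. Plant location, set covering and economic lot size: an $O(mn)$-algorithm for structured problems. *Numerische Methoden bei Optimierungsaufgaben* **3** 155–180.

Levi, R., R. O. Roundy, D. B. Shmoys. 2006. Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research* **31**(2) 267–284.

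Levi, R., R. O. Roundy, D. B. Shmoys, M. Sviridenko. 2008. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science* **54**(4) 763–776.

Lin, J.-H., J. S. Vitter. 1992. $\epsilon$-approximations with minimum packing constraint violation. *Proceedings of STOC* 771–782.

Marton, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* **32**(3) 445–446.

Varadarajan, K. 2010. Weighted geometric set cover via quasi-uniform sampling. *Proceedings of STOC* 641–648.

Zhao, Y., D. Klabjan. 2012. A polyhedral study of lot-sizing with supplier selection. *Discrete Optimization* **9**(2) 65–76.

## 7 Appendix

We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy, all with natural logarithms. A number in $[0,1]$ stands for the Bernoulli law with that mean. See Cover and Thomas [2006] for the basic properties of these quantities.

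### 7.1 Proof of Theorem 3.1

Let $n=\min\{P,\lceil\Gamma^3\rceil\}$, so that $n\ge4\Gamma$. We have
$$n\Psi(\Gamma/n)\le\ln T+4.$$
If $n=P$, this follows from the definition of $\Gamma$. Otherwise $n\ge\Gamma^3$, and it follows from Observation 2.1(i) and $\Gamma\le\ln T$.

Set $\Gamma'=\Gamma-4-\ln(n(n+1))$, so that $\Gamma'=\Gamma-O(\ln\Gamma)$. We show that $G(P,T)\ge\Gamma'-1/2$. Since $G(P,T)\ge1$, we may assume that $\Gamma'\ge1$. Let $k=\lfloor\sqrt{n\Gamma'}\rfloor$, so that $1\le k\le n/2$. As $\Psi(z)-z$ is nondecreasing,
$$n\Psi(k^2/n^2)\le n\Psi(\Gamma'/n)\le n\Psi(\Gamma/n)-(\Gamma-\Gamma')\le\ln T-\ln(n(n+1)).\tag{12}$$

Choose $k$-subsets $A_1,\dots,A_T$ of $\{1,\dots,n\}$ independently and uniformly. We use the standard bounds $e^{nH(k/n)}/(n+1)\le\binom nk\le e^{nH(k/n)}$ and the identity
$$H(s)-(1-s)H\big(\tfrac{s}{1-s}\big)=(1-2s)\ln(1-2s)-2(1-s)\ln(1-s)=\Psi(s^2).$$
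Together with (12), they show that a fixed $k$-set is disjoint from $A_t$ with probability
$$\binom{n-k}{k}\Big/\binom nk\ \ge\ \frac{e^{-n\Psi(k^2/n^2)}}{n+1}\ \ge\ \frac nT.$$
It therefore meets all of $A_1,\dots,A_T$ with probability at most $e^{-n}$. There are at most $2^n<e^n$ sets of size $k$, so for some choice of $A_1,\dots,A_T$ none of them does. Lemma 3.1 with $\tau\ge k+1$ gives
$$G(P,T)\ge\frac{k(k+1)}n\ge\frac{(\sqrt{n\Gamma'}-1)\sqrt{n\Gamma'}}n\ge\Gamma'-\frac12.\qquad\square$$

### 7.2 Proof of Lemma 4.3

Let $\mathcal E$ be the event in the lemma. We may assume that it has positive probability $e^{-\Lambda}$, and we must show that $\Lambda\ge\lambda$. Following the change-of-measure idea of Marton [1986], we condition on $\mathcal E$. All probabilities and entropies below refer to the conditional law.

Let $A$ be the first member of $\mathcal A$, in a fixed order, on which $Z=(Z_1,\dots,Z_P)$ vanishes. Let $Y_p$ indicate that $p\in A$. Define
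$$\kappa_p=\Pr[Y_p=1],\qquad\alpha_p=\Pr[Z_p=1],\qquad\Delta=\sum_p\mathrm{KL}(\alpha_p\|\beta_p).$$
The conditional law of $Z$ has relative entropy $\Lambda$ with respect to the original product law. Hence
$$\Lambda-\Delta=\sum_pH(Z_p)-H(Z)\ge0.$$
Since $H(Z)\le H(A)+H(Z\mid A)\le\ln T+\sum_pH(Z_p\mid Y_p)$, we obtain
$$\sum_pI(Z_p;Y_p)\le\ln T+\Lambda-\Delta.\tag{13}$$

The events $Z_p=1$ and $Y_p=1$ are disjoint. Thus $\kappa_p+\alpha_p\le1$, so $\kappa_p\alpha_p\le1/4$, and
$$I(Z_p;Y_p)=\chi(\kappa_p+\alpha_p)-\chi(\kappa_p)-\chi(\alpha_p)=\sum_{n\ge2}\frac1{n(n-1)}\sum_{j=1}^{n-1}\binom nj\kappa_p^j\alpha_p^{n-j}.$$
Pair the terms $j$ and $n-j$ and apply the arithmetic-geometric mean inequality. The inner sum is then at least $(2^n-2)(\kappa_p\alpha_p)^{n/2}$. By (2), $I(Z_p;Y_p)\ge\Psi(\kappa_p\alpha_p)$.

Let $\mu=\sum_p\kappa_p\alpha_p\le P/4$. Convexity of $\Psi$ and (13) give $P\Psi(\mu/P)\le\ln T+\Lambda-\Delta$. Observation 2.1(ii) then yields
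$$\mu\le\Gamma+\Lambda-\Delta.$$

It remains to pass from $\alpha$ to $\beta$. Relative entropy dominates squared Hellinger distance, so $(\sqrt{\alpha_p}-\sqrt{\beta_p})^2\le\mathrm{KL}(\alpha_p\|\beta_p)$. By Minkowski's inequality and $\kappa_p\le1$,
$$\Big(\sum_p\kappa_p\beta_p\Big)^{1/2}\le\sqrt\mu+\sqrt\Delta\le\sqrt\Gamma+\sqrt{\Lambda-\Delta}+\sqrt\Delta\le\sqrt\Gamma+\sqrt{2\Lambda}.$$
On the other hand, the hypothesis on $\mathcal A$ gives
$$\sum_p\kappa_p\beta_p=\mathbb E\sum_{p\in A}\beta_p\ge\big(\sqrt\Gamma+\sqrt{2\lambda}\big)^2.$$
Therefore $\Lambda\ge\lambda$. □
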